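\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\SG}{{\rm SG}}
\DeclareMathOperator{\atanh}{atanh}

\title{Maximum cut and bisection width\\ in random hypergraphs with large hyperedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zdeborov\'a and Boettcher conjectured that the ground state energy of the $\pm J$ Ising model at zero magnetization on a random regular graph is asymptotically independent of the fraction of negative couplings. They predicted that the resulting relation between maximum cut and bisection width extends to $p$-spin models on hypergraphs. We prove the hypergraph conjecture for random $r$-regular hypergraphs with $p\le r\le\gamma^p$, for any fixed $\gamma<2$ and all sufficiently large $p$. We also prove it for Poisson random hypergraphs of mean degree at most $2^{p-6}$. In these ranges the independence holds at every temperature, including zero. For even $p$, and with cuts defined by parity, the maximum cut equals the number of hyperedges minus the bisection width up to $o(N)$. The proof rests on a universal bound for odd multi-overlaps and on a contraction of the cavity equation, and it assumes nothing about replica symmetry breaking. The graph case $p=2$ is not covered.
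\end{abstract}

\section{Introduction}

Take a hypergraph with $N$ nodes and a set $E$ of hyperedges, each containing $p$ nodes. A set of nodes \emph{cuts} a hyperedge if it contains an odd number of its nodes. The maximum cut $|MC|$ is the largest number of hyperedges cut by one set. The bisection width $|BW|$ is the smallest number cut by a set of exactly $N/2$ nodes. For $p=2$ these are two classical NP-hard graph problems. For larger $p$, the first is an instance of MAX-XORSAT. The second asks for the lightest codeword generated by a balanced message in a low-density generator matrix (LDGM) code. On a given instance, an optimizer of one problem says nothing evident about the other.

Zdeborov\'a and Boettcher \cite{ZB} conjectured that on random regular graphs the two values are nevertheless tied together:
\begin{equation}\label{con}
|MC|=|E|-|BW|+o(N).
\end{equation}
They also asserted that the relation carries over to hypergraphs. Their argument uses the non-rigorous cavity method and a symmetry of the cavity fields under spin flip.

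We prove (\ref{con}), with an error that is $o(N)$ in probability, for even $p$ in two ensembles:
\begin{itemize}
\item random $r$-regular hypergraphs with $p\le r\le\gamma^p$, where $\gamma<2$ is arbitrary and $p\ge p_0(\gamma)$;
\item Poisson random hypergraphs of mean degree $d\le 2^{p-6}$.
\end{itemize}
Both $p$ and the degree stay fixed as $N\to\infty$. For large $p$ these ranges reach from the satisfiability threshold, at degree about $p$, to exponentially larger degrees. Above degree $p$ the bisection width is linear in $N$, and the problems are expected to be glassy. The second case shows that regularity, which is central in \cite{ZB}, is not needed here.

Relation (\ref{con}) follows from a more general statement, valid in the same ranges for both parities of $p$ and at all temperatures. We formulate it next.

\section{Statistical physics formulation of the problems}

Let $N$ be even. In the \emph{regular ensemble} the hypergraph is uniform among the $r$-regular $p$-uniform ones, and $p$ divides $rN$. In the \emph{Poisson ensemble} there are ${\rm Poisson}(dN/p)$ hyperedges, each made of $p$ independent uniform nodes. We write $D$ for $r$ or $d$. For $\sigma\in\{\pm1\}^N$ put
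\begin{equation}
{\cal H}(\sigma)=-\sum_{e\in E}J_e\sigma_e,\qquad \sigma_e=\prod_{v\in e}\sigma_v,\qquad m(\sigma)=\frac1N\sum_v\sigma_v .
\end{equation}
The couplings are independent, with $J_e=-1$ with probability $\rho$ and $J_e=1$ otherwise. For an inverse temperature $\beta\in(0,\infty)$ and $w\in[0,1]$ define
\begin{equation}
F_N(\rho,w)=\frac1N\,\E\log\sum_{|m(\sigma)|\le w}e^{-\beta{\cal H}(\sigma)},\qquad
e_N(\rho,w)=\frac1N\,\E\min_{|m(\sigma)|\le w}{\cal H}(\sigma).
\end{equation}
The unconstrained spin glass has $F_N^{\SG}=F_N(\frac12,1)$ and $e_N^{\SG}=e_N(\frac12,1)$. The statement to be proved is
\begin{equation}\label{gen}
F_N(\rho,w)=F_N^{\SG}+o(1),\qquad e_N(\rho,w)=e_N^{\SG}+o(1)
\qquad\text{for all }\rho\in[0,1],\ \beta\in(0,\infty).
\end{equation}
The case $w=0$ is the hypergraph form of the general conjecture of \cite{ZB}.

\begin{theorem}\label{reg}
Let $0\le w<1$ and $1<\gamma<2/(1+w)$. There is $p_0=p_0(w,\gamma)$ such that {\rm(\ref{gen})} holds in the regular ensemble whenever $p\ge p_0$ and $p\le r\le\gamma^p$.
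\end{theorem}

\begin{theorem}\label{poi}
In the Poisson ensemble, {\rm(\ref{gen})} holds whenever $p\ge3$, $0\le w<1-2/p$ and
\begin{equation}\label{poicond}
d\Big(\frac{1+w}2+\frac1p\Big)^{p-2}<\frac12 .
\end{equation}
In particular it holds for $w=0$ and $d\le2^{p-6}$.
\end{theorem}

The last sentence uses $(1+2/p)^{p-2}<e^2<8$. That range extends beyond $d=p$ as soon as $p\ge10$.

For even $p$, the ground state energy of the ferromagnet ($\rho=0$) at $m=0$ is $2|BW|-|E|$. That of the unconstrained anti-ferromagnet ($\rho=1$) is $|E|-2|MC|$.

\begin{corollary}\label{cut}
Let $p$ be even and assume the hypotheses of Theorem~\ref{reg} or Theorem~\ref{poi} with $w=0$. Then $(|MC|+|BW|-|E|)/N\to0$ in probability.
\end{corollary}

\section{Previous results}

For dense graphs, relation (\ref{con}) goes back to the replica computation of Fu and Anderson \cite{FA}. Dembo, Montanari and Sen \cite{DMS} proved it for sparse graphs up to an error $N\,o(\sqrt r)$ as $r\to\infty$. Sen \cite{Sen} extended their comparison with Gaussian models to hypergraphs, with the same precision. At fixed degree, interpolation \cite{FL} yields inequalities in one direction. It was used for bisections by Huang \cite{Huang}, and for the maximum cut in \cite{CLMS}. Aronow and Lopatto \cite{AL} recently proved that maximum cut and maximum bisection agree on random regular graphs.

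For $p\ge3$, Franz, M\'ezard, Ricci-Tersenghi, Weigt and Zecchina \cite{FMRWZ} argued that the diluted ferromagnet has a glassy phase described by the spin glass solution. Placke et al.\ \cite{Placke} proved spin glass order for such ferromagnets at large $p$ using expansion. In coding theory, moment bounds give the distortion of LDGM codes up to an error that vanishes as $p\to\infty$ \cite{WM}. At fixed $p$, however, the distortion in the Poisson ensemble stays strictly above the first moment value \cite{DWR}. The M\'ezard--Parisi formula has now been proved for the Poisson spin glass with even $p$ \cite{PanMP,OAI}. Its interpolation bound needs a convexity that the ferromagnet lacks. I know of no earlier proof of (\ref{con}) or (\ref{gen}) at fixed $p$ and fixed degree in the glassy regime.

Several of our tools are known. The Ghirlanda--Guerra identities for functions of the spins, ultrametricity, and the idea of duplicating replicas are taken from Panchenko \cite{PanBook,PanUltra,PanHier}. So is the device of adding a slowly growing number of cavity factors \cite{PanSpin,PanNote}. Free half-edges are used as in Coja-Oghlan and Perkins \cite{CP}. The iterated Schwarz inequality in Lemma~\ref{norm} is the standard one for positive definite functions on semigroups \cite{BCR}. The new steps are the bound on odd multi-overlaps (Proposition~\ref{odd}) and the contraction to which it leads (Proposition~\ref{key}).

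\section{Theoretical arguments}

The derivative of the free energy in $\rho$ is a sum of $p$-th powers of overlaps between an odd number of replicas. We first show that all of these are bounded by a number $q$ close to $(1+w)/2$. We then construct a norm for the asymmetry of the cavity fields. In this norm a node multiplies the asymmetry by at most $D$, and a hyperedge by at most $q^{p-2}$. When $Dq^{p-2}$ is small, the only remaining source of asymmetry is the field that enforces the constraint on $m$. A differential inequality removes this source.

\subsection{Reductions and constants}

In the regular ensemble we use the configuration model, which is simple with probability bounded away from zero. Changing one hyperedge, or exchanging two half-edges, changes our log-partition functions and minima by $O(1)$. They are therefore concentrated on the scale $\sqrt N$, and it suffices to treat their expectations in the configuration model. Since $|e_N+F_N/\beta|\le(\log2)/\beta$, it suffices to treat $F_N$. Fix $\beta$, and put $\theta=\tanh\beta$ and $b=1-2\rho$.

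We use two elementary facts.
\begin{itemize}
\item[(B1)] $F_N(\rho,\delta)\le F_N(\rho,0)+\omega(\delta)+o(1)$, where $\omega(\delta)\to0$ as $\delta\to0$. Indeed, a configuration with $|m|\le\delta$ can be balanced by at most $\delta N/2$ flips. The expected sum of the $\delta N$ largest degrees, and the entropy of the flipped set, are both small multiples of $N$.
\item[(B2)] If $\E\av{m^2}\to0$ under a Gibbs measure $\av{\cdot}$, then restricting to $|m|\le\delta$ changes the expected log-partition function by $o(N)$. This follows from Markov's inequality and concentration.
\end{itemize}
For the unconstrained spin glass, gauge invariance gives $\E\av{m^2}=1/N$. Hence
\begin{equation}\label{sgbal}
F_N(\tfrac12,0)=F_N^{\SG}+o(1).
\end{equation}

We now choose constants $\eta$, $w_0$ and $q$.

For Theorem~\ref{reg}, take $\eta>0$ with $q:=(1+w+4\eta)/2<1/\gamma$, and put $w_0=w+\eta$. Take $p_0$ so large that, for $p\ge p_0$, we have $2/p<\eta$ and $\gamma^pq^{p-2}\le\frac12$, and Lemma~\ref{pool} below applies with $w'=w_0+\eta$.

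For Theorem~\ref{poi}, put $w_0=w+2/p+\eta$ and $q=(1+w_0+\eta)/2$. Take $\eta>0$ so small that $q<1$ and $dq^{p-2}\le\frac12$.

In both cases
\begin{equation}\label{const}
w+2/p<w_0<1,\qquad Dq^{p-2}\le\tfrac12 .
\end{equation}

\subsection{An auxiliary system}

We modify the model in four ways. Let $L=\lfloor(\log N)^{1/7}\rfloor$. All the random counts below are independent.

\emph{Soft constraint.} For $u\in[0,1]$, multiply the Gibbs weights by $e^{-NU(m)}$, where
\[
U(m)=c_0(|m|-u)_+^3,\qquad c_0\eta^3>2\beta D/p+2 .
\]
Put $h(\sigma)=-U'(m(\sigma))$, so that $-\partial_uU=|h|$.

\emph{The pool.} Use $N-L_1$ nodes, with $L_1$ uniform on $\{0,\dots,L\}$. We still normalize $m$ by $N$. In the regular ensemble, place only $\lfloor(rN-N^{0.9})/p\rfloor-L_2$ hyperedges, with $L_2$ uniform on $\{0,\dots,L\}$. The \emph{pool} ${\cal P}$ is the set of unused half-edges, each carrying the spin of its node. To \emph{draw} from the pool is to take a uniform element and remove it. In the Poisson ensemble the pool is the set of all nodes, and draws are made with replacement.

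\emph{Ports.} A port is an extra spin $s$, counted neither in $m$ nor in the pool. Its weight $X(s)$ is a finite product of factors of the four kinds
\[
\Phi(s)=e^{h(\sigma)s},\qquad C(s)=1+\theta s\,\sigma_{i_1}\cdots\sigma_{i_{p-1}},\qquad
\bar\Phi(s)=\Phi(-s),\qquad \bar C(s)=C(-s).
\]
When a port is \emph{attached}, each factor $C$ or $\bar C$ draws its own $p-1$ elements from the pool. A port type is thus a monomial $X=\Phi^{a_1}\bar\Phi^{a_2}C^{a_3}\bar C^{a_4}$. Types can be multiplied and conjugated, with $\bar X(s)=X(-s)$. For each type with all $a_j\le L$, attach a number of copies that is uniform on $\{0,\dots,L\}$. This adds $O(\log N)$ factors in total.

\emph{Perturbation.} For replicas $\sigma^1,\sigma^2,\dots$ and a finite set $S\subset\mathbb N$, define the multi-overlap
\[
Q_S=\frac1{|{\cal P}|}\sum_{i\in{\cal P}}\prod_{a\in S}\sigma_i^a .
\]
Write $Q_n=Q_{\{1,\dots,n\}}$ and $R_{aa'}=Q_{\{a,a'\}}$. Let $\nu=N^{0.3}$ and $x=(x_0,x_1,\dots)\in[1,2]^{\mathbb N}$. Add $x_0\nu^2Q_1(\sigma)+\nu g(\sigma)$ to the exponent. Here $g$ is a centered Gaussian field whose covariance is $\sum_{j\ge1}4^{-j}x_j^2R^j$ at overlap $R$.

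From now on $\av{\cdot}$ is the Gibbs average of this system, and $f_N(b,u,x)$ is $1/N$ times its expected log-partition function. The last three modifications change the expected log-partition function by $o(N)$, uniformly in the parameters. This is also true after restricting to $|m|\le\delta$. With (\ref{sgbal}) we get
\begin{equation}\label{sandwich}
F_N(\rho,u)\le f_N(b,u,x)+o(1),\qquad f_N(0,u,x)=F_N^{\SG}+o(1).
\end{equation}
The choice of $c_0$ ensures that
\begin{equation}\label{window}
\E\av{\one\{|m|>u+\eta\}}\to0 .
\end{equation}

By an \emph{observable} we mean the expectation of a continuous function of finitely many Gibbs averages. The averaged quantities are continuous functions of $m$, of multi-overlaps and of marked spins, in finitely many replicas.

\begin{lemma}\label{cav}
The following identities hold for observables, up to $o(1)$.
\begin{itemize}
\item[(i)] Attaching any fixed finite list of further, unmarked ports leaves the system unchanged.
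\item[(ii)] The system with a uniform hyperedge marked is the system with one marked hyperedge added. The added hyperedge has $p$ elements drawn from the pool and an independent coupling.
\item[(iii)] The system with the spins of two uniform pool elements marked is the system with two marked ports attached. These are independent, and each consists of one factor $\Phi$ and $K$ further factors. Each further factor is independently $C$ with probability $(1+b)/2$ and $\bar C$ otherwise. Here $K=r-1$ in the regular ensemble and $K\sim{\rm Poisson}(d)$ in the Poisson ensemble. In the regular ensemble the same holds for two uniform nodes, with $K=r$.
\end{itemize}
\end{lemma}

\begin{proof}
An observable changes by $o(1)$ if the exponent changes by $o(1)$ uniformly. By Gaussian interpolation, the same is true if the covariance of the Gaussian field changes by $o(1)$ uniformly; see \cite[Section~4.1]{PanNote}. For both claims, approximate the continuous function by a polynomial and use replicas. Changing $O(1)$ pool elements alters the field $x_0\nu^2Q_1$ and the covariance of $\nu g$ by $O(\nu^2/|{\cal P}|)=O(N^{-0.3})$. So we may ignore such changes in the perturbation. Moreover, shifting any of our random counts by $O(1)$ changes its law by $o(1)$ in total variation. This proves (i) and (ii).

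For (iii), consider the regular ensemble. With probability $1-o(1)$, the two pool elements belong to distinct nodes $v,v'$ whose other half-edges lie in $2(r-1)$ distinct hyperedges. Delete $v$, $v'$ and these hyperedges. What remains is the same model with shifted counts, and the released half-edges are uniform draws from its pool. Restoring the spins $s,s'$ of $v,v'$ restores the deleted hyperedges as factors $C$ or $\bar C$, up to constants. It changes $-NU(m)$ by $h(s+s')+O(1/N)$, which supplies the two factors $\Phi$. It changes the factors $\Phi,\bar\Phi$ already present by $O(\log N/N)$ in the exponent.

The argument for two uniform nodes is identical. In the Poisson ensemble, the hyperedges at $v$ and at $v'$ are asymptotically two independent ${\rm Poisson}(d)$ families, and the same deletion applies.
\end{proof}

By (ii) and the power series of $\atanh$,
\begin{equation}\label{deriv}
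\partial_bf_N=\frac Dp\sum_{n\ \rm odd}\frac{\theta^n}n\,\E\av{Q_n^p}+o(1),\qquad
\partial_uf_N=\E\av{|h|}+o(1).
\end{equation}
The second error term comes from the $O(\log N)$ factors in the ports. Both derivatives are uniformly bounded.

The log-partition function has mean absolute deviation $O(\sqrt N)=o(\nu^2)$, uniformly for $x\in[0,3]^{\mathbb N}$. To see this, use Gaussian concentration for $g$, and bounded differences for the rest after averaging over $g$. Under this condition the Ghirlanda--Guerra theorem \cite[Theorem~3.2]{PanBook} applies; see \cite[Theorem~2]{PanHier} for the version with functions of the spins. It states that, for bounded $\varphi(\sigma^1,\dots,\sigma^n)$ and all $j\ge1$,
\[
\E_x\Big|\E\av{\varphi R_{1,n+1}^j}-\frac1n\E\av{\varphi}\,\E\av{R_{12}^j}
-\frac1n\sum_{l=2}^n\E\av{\varphi R_{1l}^j}\Big|\to0 .
\]
Here $\E_x$ is the uniform average over $x$. The Gaussian integration by parts in that proof is done given the hypergraph, so the randomness of the pool plays no role. Convexity in $x_0$ and the same concentration give $\E_x\E\av{|Q_1-\E\av{Q_1}|}\to0$.

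Fix $(b,u)$. Let $\Gamma_N(x)$ be a summably weighted sum of these defects, with $\varphi$ running over monomials in the multi-overlaps. Then $\E_x\Gamma_N\to0$. A \emph{limit} is a sequence of pairs $(N,x_N)$ along which $\Gamma_N(x_N)\to0$ and all observables converge. By diagonal extraction, every sequence with $\Gamma_N(x_N)\to0$ contains a limit.

In a limit, the multi-overlaps are the moments of a random probability measure ${\bf P}$ on $\{\pm1\}^{\mathbb N}$, namely the law of the spins of one pool element in all replicas. The law of ${\bf P}$ is invariant under permutations of $\mathbb N$, and it has three further properties.
\begin{itemize}
\item[(M)] Almost surely $Q_{\{a\}}=\mu$ for all $a$, where $\mu$ is a constant.
\item[(GG)] Let $\zeta$ be the law of $R_{12}$. Given the marginal of ${\bf P}$ on $\{1,\dots,n\}$, the overlap $R_{1,n+1}$ has law $\frac1n\big(\zeta+\sum_{l=2}^n\delta_{R_{1l}}\big)$.
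\item[(U)] Almost surely $R_{12}\ge\min(R_{13},R_{23})$. This follows from (GG) by Panchenko's theorem \cite{PanUltra}.
\end{itemize}

\subsection{A bound on odd multi-overlaps}

\begin{proposition}\label{odd}
Under {\rm(M)}, {\rm(GG)} and {\rm(U)}, for every odd $n$, almost surely
\[
-\frac{1-\mu}2\le Q_n\le\frac{1+\mu}2 .
\]
\end{proposition}

The bound does not depend on $n$, and this is what will give uniformity in the temperature. For a finite index set $I$, call a probability measure on $\{\pm1\}^I$ \emph{admissible} if it lies in the support of the law of the $|I|$-dimensional marginal of ${\bf P}$. Admissible measures form a compact set, and all of them satisfy (M) and (U).

\begin{lemma}\label{dup}
Let $P$ be admissible on $I$, and let $\emptyset\ne A\subsetneq I$. Put $t=\max_{a\in A,\,l\notin A}R_{al}$, and suppose that $R_{aa'}>t$ for all distinct $a,a'\in A$. For every $k$ there is an admissible measure on $I\setminus A$ together with $k$ disjoint copies of $A$, such that:
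\begin{itemize}
\item each copy, together with $I\setminus A$, has marginal $P$;
\item indices in different copies have overlap $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I=\{1,\dots,n\}$ and $\alpha=|A|$. Take $t'>t$ below all the overlaps inside $A$. Take an open neighborhood $O$ of $P$ on which the overlaps inside $A$ exceed $t'$, and those between $A$ and $I\setminus A$ are less than $t'$. Call two indices in $\mathbb N$ equivalent if they are equal or have overlap at least $t'$. By (U) this is almost surely an equivalence relation. Call an $\alpha$-tuple of distinct indices outside $I\setminus A$ \emph{good} if substituting it for $A$ gives a marginal of ${\bf P}$ in $O$. A good tuple lies in one class, and this class avoids $I\setminus A$.

Let $E_l$ be the event that $A$ is good and none of $n+1,\dots,n+l$ is in its class. Admissibility gives $\Prob(E_0)>0$, and hence also $z:=\zeta([t',\infty))<1$. By (GG),
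\[
\Prob(E_l)=\Prob(E_0)\prod_{j=n}^{n+l-1}\Big(1-\frac{\alpha-1+z}j\Big)\ge c\,l^{-(\alpha-1+z)}
\]
for some $c>0$.

Suppose that almost surely fewer than $k$ classes contain a good tuple. Among the $l+\alpha$ indices in $A\cup\{n+1,\dots,n+l\}$, fewer than $k$ subsets of size $\alpha$ can then be good in some order and inequivalent to all the other indices. Exchangeability gives $\binom{l+\alpha}{\alpha}\Prob(E_l)\le k$. Since $z<1$, this is a contradiction for large $l$.

So with positive probability there are $k$ good tuples in different classes. By countability, this holds for some fixed choice of tuples. Let $O$ shrink to $P$ and $t'\downarrow t$. Compactness gives an admissible measure with the required marginals, in which the overlaps between different copies are at most $t$. Finally, choose $l\notin A$ attaining the maximum that defines $t$. By (U), every index of every copy has overlap $t$ with $l$. Applying (U) again, the overlaps between copies are at least $t$.
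\end{proof}

\begin{proof}[Proof of Proposition~\ref{odd}]
Let $P$ be admissible on $\{1,\dots,n\}$. Its overlaps define a tree of subsets, with root $\{1,\dots,n\}$ and singletons as leaves. For a non-leaf $v$, let $t_v$ be the least overlap inside $v$. The children of $v$ are its classes under the relation ``equal, or overlap greater than $t_v$''. Indices in different children have overlap exactly $t_v$.

Go through the non-root vertices in order of decreasing depth. At each vertex $c$, apply Lemma~\ref{dup} to the set of all current indices below $c$. Its hypothesis holds with $t=t_v$, where $v$ is the parent of $c$. We obtain an admissible measure $\hat P$ on the leaves of an enlarged tree, in which every copy of a vertex $v$ has $k$ copies of each child of $v$. By induction over the steps, $\hat P$ has two properties.
\begin{itemize}
\item Two leaves whose paths split at a copy of $v$ have overlap $t_v$.
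\item Every \emph{section} has marginal $P$. A section is obtained by keeping one copy of each child, recursively from the root.
\end{itemize}

Fix spins $\xi$ on the leaves of the enlarged tree. For a copy $\hat v$ of $v$, let $\psi(\hat v)$ be the average of $\xi$ over the leaves below $\hat v$. Let $\varphi(\hat v)$ be the average, over the sections below $\hat v$, of the product of $\xi$ over the leaves of the section. For a child $c$ of $v$, let $\varphi_c$ and $\psi_c$ be the averages of $\varphi$ and $\psi$ over the $k$ copies of $c$ below $\hat v$. Then $\varphi(\hat v)=\prod_c\varphi_c$, and $\psi(\hat v)$ is a convex combination of the $\psi_c$. The overlaps give $\int\psi_c\psi_{c'}\,d\hat P=t_v$ for $c\ne c'$, and $\int\psi_c^2\,d\hat P\le t_v+2/k$. Hence
\begin{equation}\label{close}
\int|\psi_c-\psi(\hat v)|\,d\hat P\le2/\sqrt k .
\end{equation}

For $\psi\in[-1,1]$ define the intervals
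\[
I_1(\psi)=\Big[-\frac{1-\psi}2,\ \frac{1+\psi}2\Big],\qquad
I_0(\psi)=\Big[-\frac{1-|\psi|}2,\ 1\Big].
\]
With $y=(1+\psi)/2$, they are $[-(1-y),y]$ and $[-\min(y,1-y),1]$. Multiplying endpoints shows that $I_i(\psi)\,I_j(\psi)\subset I_{i+j}(\psi)$, with indices modulo $2$. The distance from $\varphi$ to $I_i(\psi)$ is jointly convex in $(\varphi,\psi)$, and it is $1$-Lipschitz in $\psi$.

Let $\delta(\hat v)$ be the distance from $\varphi(\hat v)$ to $I_{|v|}(\psi(\hat v))$. At a leaf, $\varphi=\psi=\pm1$ and $\delta=0$. All the numbers involved lie in $[-1,1]$, so the properties above give
\[
\delta(\hat v)\le\sum_c\Big(\frac1k\sum_{\hat c\ \text{a copy of}\ c}\delta(\hat c)+|\psi_c-\psi(\hat v)|\Big).
\]
The original tree has fewer than $2n$ edges. By (\ref{close}), it follows that $\int\delta({\rm root})\,d\hat P\le4n/\sqrt k$. At the root, $\int\varphi\,d\hat P=Q_n$ and $\int\psi\,d\hat P=\mu$. Jensen's inequality shows that $Q_n$ is within $4n/\sqrt k$ of $I_1(\mu)$. Let $k\to\infty$.
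\end{proof}

\subsection{The magnetization of the pool}

In the Poisson ensemble $Q_1=m+o(1)$, so (\ref{window}) bounds $\mu$. In the regular ensemble $\mu$ is a cavity magnetization, and it has to be compared with $m$.

\begin{lemma}\label{pool}
Let $w'<1$ and $\eta>0$. There is $p_1=p_1(w',\eta)$ with the following property. In the regular ensemble with $r\ge p\ge p_1$, every limit in which $|m|\le w'$ almost surely has $|\mu|\le w'+2\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{cav}(ii), we may view a uniform hyperedge $e$ as freshly added, with coupling $J$ and spins $\tau_1,\dots,\tau_p$. Let $\av{\cdot}$ and $\av{\cdot}'$ be the Gibbs averages before and after the addition. Under $\E\av{\cdot}$, the $\tau_j$ are asymptotically independent with mean $\mu$. Normalize the weight of $e$ to be $1$ if it is satisfied and $e^{-2\beta}$ if not. Its average $z$ under $\av{\cdot}$ lies in $[e^{-2\beta},1]$. We assume $\mu\ge0$; otherwise exchange the two spin values and replace $J$ by $(-1)^pJ$. Put $\varepsilon=(1-\mu)/2$.

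\emph{Step 1: $\mu$ is not too close to $1$.} We claim that
\begin{equation}\label{flip}
\E\av{\one\{\tau_1=-1\}}'\le1/p+2p\varepsilon+o(1).
\end{equation}
By symmetry, the event that $\tau_1$ is the only negative spin of $e$ contributes at most $1/p$. Let $y'$ be the $\av{\cdot}$-probability that $\tau_1$ and at least one other $\tau_j$ are negative. The remaining contribution is at most $\E\min(1,y'/z)$.

If $J=1$, let $y''\ge y'$ be the $\av{\cdot}$-probability that some $\tau_j$ is negative. Then $z\ge1-y''$, so $\min(1,y'/z)\le2y''$. Also $\E y''\le p\varepsilon+o(1)$.

If $J=-1$, let $y=\max(\av{\one\{\tau_1=-1\}},e^{-2\beta})$. Then $z\ge y-y'$, so $\min(1,y'/z)\le2y'/y$. Averaging over the other $p-1$ draws and using (M) gives $\E(y'/y)\le p\varepsilon+o(1)$. This proves (\ref{flip}).

By regularity, the left side of (\ref{flip}) is at least $(1-w')/2-o(1)$. For $p\ge4/(1-w')$ we get $p\varepsilon\ge(1-w')/8$. Therefore
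\[
\mu^p\le e^{-(1-w')/4}=:1-2c ,
\]
where $c>0$ depends only on $w'$.

\emph{Step 2: comparison with $m$.} Let $\bar\tau$ be the average of the $\tau_j$. Before the addition, $e$ is satisfied with limiting probability at least $(1-\mu^p)/2\ge c$. Also $|\bar\tau-\mu|>\eta$ has limiting probability at most $1/(p\eta^2)$, which is at most $c/2$ for large $p$. Since $z\le1$, the addition does not decrease the weight of any configuration satisfying $e$. Hence
\[
\E\av{\one\{|\bar\tau-\mu|\le\eta\}}'\ge c/2-o(1).
\]
If $\mu>w'+2\eta$, it follows that in a Gibbs sample the expected fraction of hyperedges with $|\bar\tau-m|>\eta$ is at least $c/2-o(1)$.

Now fix a configuration, and let $M\ge(1-o(1))N$ be the number of hyperedges. The spins in the hyperedges and in the unused half-edges can be generated independently, with the mean of the configuration, and then conditioned on their sum. The conditioning event has probability at least $1/(rN+1)$. By Hoeffding's inequality, the probability that at least $cM/4$ hyperedges have $|\bar\tau-m|>\eta$ is at most
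\[
(rN+1)\,2^M\big(2e^{-p\eta^2/8}\big)^{cM/4}.
\]
For $p\ge p_1(w',\eta)$ and large $N$, this is less than $3^{-N}$. So with high probability no configuration has this property, a contradiction.
\end{proof}

Combining (\ref{window}), Lemma~\ref{pool} and Proposition~\ref{odd}, we find that in both ensembles every limit with $u\le w_0$ satisfies
\begin{equation}\label{sup}
|Q_n|\le q\quad\text{almost surely, for all odd }n .
\end{equation}

\subsection{Contraction of the cavity equation}

Fix a limit. For a port type $X$ define
\[
\Psi(X)=\lim\E\log\av{X(1)+X(-1)},
\]
the gain in log-partition function on attaching $X$. Note that $\Psi(\bar X)=\Psi(X)$. By Lemma~\ref{cav}(i), attaching two ports $X$ and $Y$ gains $\Psi(X)+\Psi(Y)$. Let $\av{\cdot}_{X,Y}$ be the resulting Gibbs average, and let $s,s'$ be the two port spins. Forcing $s'=-s$ merges the two ports into the single port $X\bar Y$. Hence
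\begin{equation}\label{B}
B(X,Y):=\Psi(X)+\Psi(Y)-\Psi(X\bar Y)=-\lim\E\log\av{\one\{s\ne s'\}}_{X,Y}.
\end{equation}
Extend $\Psi$ linearly, and $B$ bilinearly, to finite real combinations of port types.

\begin{lemma}\label{norm}
The form $B$ is positive semidefinite; write $\|X\|^2=B(X,X)$. If the coefficients of $X$ sum to zero and $Y$ is a convex combination of port types, then $\|XY\|\le\|X\|$.
\end{lemma}

\begin{proof}
Let $B_l$ be the last expression in (\ref{B}), with $-\log\av{\one\{s\ne s'\}}$ replaced by
\[
\sum_{j\le l}\frac1j\av{\one\{s=s'\}}^j .
\]
Given all the other spins, a port spin takes each value with probability bounded below by a constant depending on its type. So $B_l\to B$ as $l\to\infty$.

Given finitely many types $X_a$ and real numbers $c_a$, attach $k$ copies of each $X_a$. As a kernel on pairs of attached ports, the displayed sum is positive semidefinite, and its diagonal is at most $l$. By Lemma~\ref{cav}(i), the expectation of each off-diagonal entry tends to the corresponding value of $B_l$. Test the kernel on the vector with entry $c_a/k$ at each copy of $X_a$. Letting $N\to\infty$ and then $k\to\infty$ gives $\sum_{a,a'}c_ac_{a'}B_l(X_a,X_{a'})\ge0$. This proves the first claim.

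If the coefficients of $X$ and of $X'$ each sum to zero, then $B(X,X')=-\Psi(X\bar X')$. So on such combinations, multiplication by $Y$ has multiplication by $\bar Y$ as its adjoint. By the triangle inequality we may take $Y$ to be a single type. With $V=Y\bar Y$, the Schwarz inequality gives
\[
\|XY\|^2\le\|X\|\,\|XV\|,\qquad \|XV^j\|^2\le\|X\|\,\|XV^{2j}\| .
\]
Thus $\|XV\|\le\|X\|^{1-2^{-j}}\|XV^{2^j}\|^{2^{-j}}$ for every $j\ge1$. The function $\Psi$ grows at most linearly in the number of factors, so $\|XV^{2^j}\|^2=O(2^j)$. Letting $j\to\infty$ gives $\|XV\|\le\|X\|$, and hence $\|XY\|\le\|X\|$.
\end{proof}

Write $X^-=(X-\bar X)/2$ for the odd part of $X$. For port types, (\ref{B}) gives
\begin{equation}\label{oddB}
B(X^-,Y^-)=\tfrac12\big(\Psi(XY)-\Psi(X\bar Y)\big)=\lim\E\atanh\av{ss'}_{X,Y}.
\end{equation}

\begin{proposition}\label{key}
In a limit with $u\le w_0$, put
\[
\Delta=\sum_{n\ \rm odd}\frac1n\lim\E\av{Q_n^2},\qquad \lambda=\lim\E\av{|h|}.
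\]
Then $\Delta\le\lambda/(1-|b|/2)^2$ and $\lim\E\av{m^2}\le4\lambda$.
\end{proposition}

\begin{proof}
We first bound the two elementary ports. By (\ref{oddB}) and (\ref{sup}),
\begin{equation}\label{Cbound}
\|C^-\|^2=\sum_{n\ \rm odd}\frac{\theta^{2n}}n\lim\E\av{Q_n^{2p-2}}\le q^{2p-4}\Delta .
\end{equation}
Next, $\|\Phi^-\|^2=\frac12\lim\E\log\av{\cosh2h}$. By Jensen's inequality,
\[
\log\av{\cosh2h}\le\frac{\av{\cosh2h\,\log\cosh2h}}{\av{\cosh2h}} .
\]
The right side is the Gibbs average of $\log\cosh2h\le2|h|$ after attaching the port $\Phi^2$. Lemma~\ref{cav}(i) therefore gives $\|\Phi^-\|^2\le\lambda$.

Put $C_b=\frac{1+b}2C+\frac{1-b}2\bar C$ and $W_K=\Phi C_b^K$. Telescoping gives
\[
W_K^-=\Phi^-C_b^K+b\,C^-\,\bar\Phi\sum_{j=0}^{K-1}C_b^j\,\bar C_b^{K-1-j}.
\]
By Lemma~\ref{norm} and (\ref{Cbound}),
\begin{equation}\label{Wbound}
\|W_K^-\|\le\sqrt\lambda+K|b|\,q^{p-2}\sqrt\Delta .
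\end{equation}

For two independent uniform pool elements $i,i'$ we have $\E\av{Q_n^2}=\E\av{\sigma_i\sigma_{i'}}^n$. Apply Lemma~\ref{cav}(iii) to each $n$, divide by $n$, and sum over odd $n$. The sum can be exchanged with the limit and the expectation, because $\atanh|\av{ss'}|\le\sup|h|+\beta K$. We find that $\Delta$ is finite and that, with $K'$ an independent copy of $K$,
\[
\Delta=\E_{K,K'}B(W_K^-,W_{K'}^-)\le\big(\E_K\|W_K^-\|\big)^2 .
\]
Since $\E K\le D$, (\ref{Wbound}) and (\ref{const}) give $\sqrt\Delta\le\sqrt\lambda+\frac{|b|}2\sqrt\Delta$. This is the first claim. In particular $\Delta\le4\lambda$.

In the Poisson ensemble, $\lim\E\av{m^2}$ is the first term of $\Delta$. In the regular ensemble, use Lemma~\ref{cav}(iii) for two uniform nodes. It expresses $\|W_r^-\|^2$ as the analogue of $\Delta$ with multi-overlaps taken over the nodes. All terms are nonnegative and the first is $\lim\E\av{m^2}$. By (\ref{Wbound}), this is at most $(\sqrt\lambda+\frac12\sqrt\Delta)^2\le4\lambda$.
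\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorems~\ref{reg} and~\ref{poi}]
By (\ref{deriv}), (\ref{sup}) and (\ref{const}), every limit with $u\le w_0$ satisfies
\[
\lim|\partial_bf_N|\le\frac Dp\,q^{p-2}\Delta\le\frac\Delta{2p},\qquad \lim\partial_uf_N=\lambda .
\]
Put $\bar f_N=\E_xf_N$ and
\[
\kappa(t)=\frac t{p(2-t)},\qquad\text{so that}\qquad \kappa'(t)=\frac1{2p(1-t/2)^2},\qquad \kappa(1)=\frac1p .
\]
For each fixed $b$ and $u\le w_0$, Proposition~\ref{key} implies
\begin{equation}\label{pde}
|\partial_b\bar f_N|\le\kappa'(|b|)\,\partial_u\bar f_N+o(1),\qquad
\E_x\E\av{m^2}\le4\,\partial_u\bar f_N+o(1).
\end{equation}
Indeed, all the quantities are bounded and $\E_x\Gamma_N\to0$. A violation along a subsequence would therefore give points $x_N$ with $\Gamma_N(x_N)\to0$ at which the violation persists. These would contain a limit contradicting the proposition.

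Let $u_-=1/p$ and $u_+=w_0-1/p$. By (\ref{const}), $u_+>\max(u_-,w)$. For $u\in[u_-,u_+]$, integrate the first inequality of (\ref{pde}) along the two curves
\[
t\longmapsto\big(t\,{\rm sgn}\,b,\ u\pm(\kappa(|b|)-\kappa(t))\big),\qquad 0\le t\le|b| .
\]
Their second coordinates stay in $[0,w_0]$, and the error terms vanish by bounded convergence. We get
\[
\bar f_N\big(0,u-\kappa(|b|)\big)-o(1)\le\bar f_N(b,u)\le\bar f_N\big(0,u+\kappa(|b|)\big)+o(1).
\]
By (\ref{sandwich}), both bounds equal $F_N^{\SG}+o(1)$. Hence
\begin{equation}\label{flat}
\bar f_N(b,u)=F_N^{\SG}+o(1)\qquad\text{for }u\in[u_-,u_+].
\end{equation}
Taking $u=u_+$ and using (\ref{sandwich}) again gives $F_N(\rho,w)\le F_N^{\SG}+o(1)$.

For the lower bound, (\ref{flat}) gives $\int_{u_-}^{u_+}\partial_u\bar f_N\,du\to0$. By the second inequality of (\ref{pde}), there are $u_N\in[u_-,u_+]$ and $x_N$ at which $\E\av{m^2}\to0$. The soft constraint is monotone in $u$, and the effect of $x$ is $o(1)$, so $f_N(b,u_N,x_N)=F_N^{\SG}+o(1)$. By (B2) and $U\ge0$, we have $F_N(\rho,\delta)\ge F_N^{\SG}-o(1)$ for every $\delta>0$. Now (B1) gives
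\[
F_N(\rho,w)\ge F_N(\rho,0)\ge F_N^{\SG}-o(1).
\]
None of the conditions on $p$ and $D$ involves $\beta$. So the statement for $e_N$ follows by letting $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cut}]
Take $u=1$, so that there is no constraint. For even $p$, (\ref{deriv}) gives $\partial_bf_N\ge-o(1)$. Hence $F_N(1,1)\le F_N^{\SG}+o(1)$. The theorems give the reverse inequality, since $F_N(1,1)\ge F_N(1,0)$. Letting $\beta\to\infty$, both $e_N(1,1)$ and $e_N(0,0)$ equal $e_N^{\SG}+o(1)$. By concentration, $|E|-2|MC|$ and $2|BW|-|E|$ differ by $o(N)$ in probability.
\end{proof}

\section{Possible generalizations}

We first record three consequences. They hold under the hypotheses of either theorem.

\emph{Codes.} Let $G$ be the $|E|\times N$ incidence matrix over $\mathbb F_2$, let $y\in\mathbb F_2^E$ be uniform, and let $|\cdot|$ denote Hamming weight. The case $\rho=0$ of (\ref{gen}) says that, in probability,
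\[
\min\Big\{|Gx|:\ \frac{1-w}2\le\frac{|x|}N\le\frac{1+w}2\Big\}=\min_x|Gx+y|+o(N).
\]
So the minimum distance of the code over messages of intermediate weight equals its distortion as a lossy compressor. The right side is linear in $N$ when $D>p$, by a union bound over $x$. At any fixed rate below one, Theorem~\ref{reg} allows $w$ as close to $1$ as we wish, provided $p$ is large.

\emph{Planted XORSAT.} After a gauge transformation, our model is a planted XORSAT instance with noise $\rho$, and $m$ is the overlap with the planted assignment. For every $\delta>0$, with high probability, every assignment of energy at most $N(e_N^{\SG}-\delta)$ has overlap greater than $w$ in absolute value. At the same time there is an assignment of overlap zero and energy at most $N(e_N^{\SG}+\delta)$.

\emph{Existence of limits.} In the Poisson ensemble with even $p$, $F_N^{\SG}$ converges to the M\'ezard--Parisi formula \cite{PanMP,OAI}. The same formula therefore gives the free energy of the constrained ferromagnet. In particular $|BW|/N$ converges in probability.

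The method has clear limits. Some restriction on $w$ is needed, because at $\rho=0$ the all-plus configuration satisfies every hyperedge. The upper bound on the degree comes from the condition $Dq^{p-2}\le\frac12$, in which Proposition~\ref{odd} only allows $q\ge\frac12$. I expect (\ref{gen}) at $w=0$ to hold at larger degrees as well, but have not proved this. For $p=2$ the factor $q^{p-2}$ disappears, and the argument says nothing about the original conjecture for graphs.

\section{Conclusion}

We have proved the hypergraph conjecture of Zdeborov\'a and Boettcher for regular hypergraphs with $p$ large and $p\le r\le\gamma^p$, $\gamma<2$, and for Poisson hypergraphs with $d\le2^{p-6}$. In these ranges the ferromagnet and the anti-ferromagnet at zero magnetization have the free energy and the ground state energy of the spin glass. For even $p$ this gives the exact asymptotic relation between maximum cut and bisection width. The spin-flip symmetry invoked in \cite{ZB} is obtained here from a contraction, without solving any of the three models.

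\end{document}
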